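# The Time Needed to Execute a Multi-Robot Braid, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diaz-Mercado and Egerstedt specify the interactions of a robot team by a braid, and execute it by returning the team to a line after every step. This paper studies how much time can be saved when only the braid and the first and last lines are prescribed. We consider $N$ single-integrator robots, with unit speed limit and unit safety separation, crossing a rectangle of height $h\ge\max\{16,N-1\}$ and length $\ell\ge16$. We define a weighted word length $W$ on the braid group and prove that, for every braid, the minimum time lies between $\Omega(W/\log^3N)$ and $O(W+h+\ell)$. The upper bound comes from a controller whose formation is a Hilbert curve. The loss in the lower bound cannot be reduced below order $\log N$. For time windows longer than a constant multiple of $h+\ell$, we also determine two mixing limits up to constant factors: the number of pairwise steps needed by the deepest executable braid, and the number of fixed-priority permutation steps that can always be executed.

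## I. Introduction

Many tasks constrain how robots move around one another, as well as where they end up. Tethered vehicles must control how their cables wind, traffic must settle who passes first, and stirring rods must stretch the fluid between them. In each case the relevant record of the motion is a braid.

Diaz-Mercado and Egerstedt [1] proposed using braids as symbolic inputs to a multi-robot controller. Their robots cross a rectangle, stopping at a column of *braid points* after each step, and their *mixing limit* counts the steps that fit in a given time. Their Stop-Go-Stop controller releases the robots in a fixed order within each step. Their second controller performs *pairwise steps*, which exchange disjoint pairs of neighbors.

The intermediate braid points belong to the controller, and the braid can be traced without them. We ask how much can be gained by dropping them. This preserves every topological feature of the specification, including the signed number of crossings of each pair. It does not require a close encounter at each crossing.

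We take the speed limit and the safety separation to be 1. The rectangle has height $h\ge16$ and length $\ell\ge16$, and the robots start at spacing $d=h/(N-1)\ge1$. A *priority step* permutes the strands and resolves all crossings by one total order. We give it weight $\sqrt k+k/\ell$, where $k$ is the largest change in a strand's position. Let $W(\beta)$ be the least total weight of a factorization of $\beta$ into such steps, and let $\tau(\beta)$ be the minimum time in which the robots can trace $\beta$. Our main result is that, for every braid,

$$
c\,\frac{W(\beta)}{\log^3N}\;\le\;\tau(\beta)\;\le\;C\big(W(\beta)+h+\ell\big),\tag{1}
$$

with absolute constants $c,C>0$. Thus step-by-step execution, with suitable steps and a suitable formation, is within $O(\log^3N)$ of optimal whenever $\tau(\beta)\ge h$.

The same methods give two results without logarithms, for time windows $T$ longer than a constant multiple of $h+\ell$.

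- The deepest braid executable in time $T$ needs $\Theta\big(T\min\{\ell,\sqrt N,\sqrt{T/d}\}\big)$ pairwise steps. With intermediate braid points, at most $T/d$ nontrivial steps fit.
- If $\ell\ge\sqrt N$, every sequence of $\Theta(T/\sqrt N)$ priority steps can be executed, and this order is best possible. With intermediate braid points, the limit is at most $T/(N-1)$.

Section II reviews earlier work and introduces priority steps. Section III constructs the controller. Section IV proves the lower bound and the mixing limits.

## II. Braids and Robot Motion

Braids also guide the planners of Kasaura [2] and Battocletti et al. [3], and Finn and Thiffeault [4] count pairwise steps as the cost of a stirring protocol. When only the final permutation matters, routing in time $O(\sqrt N)$ on a square grid is classical [5], and Demaine et al. [6] obtain constant stretch for robots on grids. Li, Xu and Ding [7] obtain asymptotically optimal depth for fermionic permutations on a grid of qubits. These routing results do not prescribe a braid.

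Geometric bounds on crossing numbers are known for magnetic braids [8] and thick knots [9], [10]. Our extremal examples use the idea, taken from [9], [10], that twisting a compact bundle creates crossings cheaply. Crossing numbers alone determine execution time only within powers of $N$. The closest precedent in form for (1) is the theorem of Dynnikov and Wiest [11], which compares a different weighted word length with the complexity of curve diagrams. To our knowledge, no estimate of execution time within polylogarithmic factors was known for general braids.

Priority steps are the Mikado braids of Digne and Gobet [12], which go back to Dehornoy [13]. Guillemot and Lairez [14] also read braids from coordinate orders. Our lower bound borrows from light-cone decompositions in quantum simulation [15], advancing space-time fronts [16], and shifted grids [17].

### A. Planar Braids

A *configuration* consists of distinct points $p_a=(x_a,y_a)$, and a *motion* is a continuous path of configurations. The *rank* of a robot is its position from bottom to top, with ties broken from left to right. The labeled configurations with given ranks form a convex set.

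Join both ends of a motion $\gamma$ to a fixed column by straight, rank-preserving motions. The result defines an element $[\gamma]$ of the braid group $B_N$, the fundamental group of the space of unlabeled configurations. We say that $\gamma$ *traces* this braid. The generator $\sigma_i$ is the counterclockwise half twist of points $i$ and $i+1$ of the column.

We use the following standard facts [18]. Braids multiply under concatenation. They are unchanged by homotopies that preserve the ranks at both ends. Two motions in an open rectangle, with the same initial set, final set and braid, are homotopic in that rectangle. The signed number of crossings of two strands is an invariant and adds under concatenation.

A *pairwise step* is a product of generators $\sigma_i^{\pm1}$ whose indices differ by at least two, as in Restriction 1 of [1]. The *depth* $D(\beta)$ is the least number of pairwise steps with product $\beta$.

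### B. Priority Steps

The next definition says that, whenever two robots are level, the one with higher priority is on the right. The small tilt deals with ties.

**Definition II.1 (Priority Step).** A motion *respects* a total order $\prec$ on the robots if, for all sufficiently small $\varepsilon>0$ and at all times,
$$
a\prec b\ \text{ and }\ y_a+\varepsilon x_a=y_b+\varepsilon x_b\quad\Longrightarrow\quad x_a<x_b .
$$
Its braid is a *priority step*. The *range* of the step is the largest difference between a robot's initial and final ranks. ⋄

**Lemma 1.**

(a) The braid of a motion that respects $\prec$ depends only on $\prec$ and on the initial and final ranks $r,r'$. Writing it as $L_\prec(r,r')$, we have $L_\prec(r,r')L_\prec(r',r'')=L_\prec(r,r'')$.

(b) A purely vertical motion traces a priority step.

(c) So does a motion in which every difference $z_{ab}=p_a-p_b$, $a\ne b$, satisfies $\|z_{ab}(t)-z_{ab}(0)\|<\|z_{ab}(0)\|$ throughout.

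(d) Let $\Phi_t$, $0\le t\le1$, be a smooth family of embeddings of a closed rectangle in the plane. Any finite set carried by $\Phi_t$ traces a product of at most $C_\Phi$ priority steps. The same constant works for all similar copies of $\Phi$.

*Proof.* (a) Gradually apply the shear $(x,y)\mapsto(x,y+\varepsilon x)$. For small $\varepsilon$, this preserves the ranks at both ends and makes the heights there distinct. Next, deform each $x_a(t)$ linearly to the position of $a$ in $\prec$. No collision occurs, because level robots keep their horizontal order. Each robot now has its own vertical line, so its height can be deformed to $(1-t)r(a)+tr'(a)$, $0\le t\le 1$. This *standard form* exists for all $r,r'$, and gives both assertions.

(b) The motion respects any order that refines the order of the abscissae.

(c) The strict inequalities survive a small shear, so assume that the initial heights are distinct. The inequalities define a convex set of collision-free configurations. This set contains the configuration with the initial heights and the final abscissae. Hence the motion is homotopic to a rank-preserving horizontal motion followed by a vertical one.

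(d) By compactness, the maps $\partial_t\Phi_t$ are uniformly Lipschitz and the maps $\Phi_t$ are uniformly bi-Lipschitz. Thus $\|\dot z_{ab}\|\le K\|z_{ab}\|$, with a constant $K>0$ that is invariant under similarity. Since $e^{1/2}-1<1$, part (c) applies on time intervals of length $1/(2K)$. ∎

In the standard form, two robots cross once if their order changes, and otherwise they do not cross. The range is at most the largest number of robots crossed by any one robot. Steps of range at most one are exactly the pairwise steps. The half twist $\Delta_n$ of $n$ adjacent strands is a priority step of range $n-1$, in which all pairs cross with the same sign.

**Lemma 2.** Let $K\ge1$ be an integer. A priority step of range at most $K$ is a product $\lambda'\lambda''$. The factor $\lambda'$ consists of separate priority steps on the rank blocks $(2Ki,\,2Ki+2K]$, and $\lambda''$ consists of separate priority steps on the blocks $(2Ki-K,\,2Ki+K]$. The step has depth at most $4K$.

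*Proof.* Write the step as $L_\prec(r,r')$. Obtain ranks $\bar r$ from $r$ by sorting each block of the first kind according to $r'$.

Let $i_0$ be an odd multiple of $K$. The set $\{a:r'(a)\le i_0\}$ contains every robot with $r(a)\le i_0-K$, and none with $r(a)>i_0+K$. The block between these ranks has been sorted, so the set is an initial segment for $\bar r$. Therefore the passage from $\bar r$ to $r'$ preserves the blocks of the second kind. Take $\lambda'=L_\prec(r,\bar r)$ and $\lambda''=L_\prec(\bar r,r')$ in standard form.

Odd-even transposition sort realizes any permutation of $n$ items in $n$ rounds of disjoint adjacent exchanges [19]. By Lemma 1(a), each factor has depth at most $2K$. ∎

## III. Executing Braids

The robots have single-integrator dynamics, and their positions lie in $\mathcal R=[0,\ell]\times[0,h]$. A motion is *safe* if all speeds are at most 1 and all mutual distances are at least 1. Throughout we assume
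$$
N\ge2,\qquad h,\ell\ge16,\qquad d=h/(N-1)\ge1 .
$$
All implied constants are absolute. For a safety separation $\delta$ and a speed limit $v_{\max}$, replace $h,\ell,T$ by $h/\delta,\ \ell/\delta,\ v_{\max}T/\delta$.

**Definition III.1 (Execution Time).** An *execution* of $\beta$ is a safe motion in $\mathcal R$, from $\{0\}\times\{0,d,\dots,h\}$ to $\{\ell\}\times\{0,d,\dots,h\}$, that traces $\beta$. The infimum of the durations of executions is $\tau(\beta)$. ⋄

**Definition III.2 (Weighted Length).** Put $w(k)=\sqrt k+k/\ell$. Then $W(\beta)$ is the minimum of $\sum_iw(k_i)$ over all factorizations of $\beta$ into priority steps, where $k_i$ is the range of the $i$th step. ⋄

Note that $\tau(\beta)\ge\ell$ and $w(k)\le2k$.

### A. Braid Controller: One Priority Step

Divide the plane into $2\times2$ *tiles* with corners in $2\mathbb Z^2$. A *box* is a rectangle of $2^i\times2^j$ tiles, and $|Q|$ denotes the perimeter of a box $Q$. A *grid configuration* has its robots at tile centers. A motion is *confined* to $Q$ if it stays in $Q$, at distance at least $1/2$ from the boundary. Safe motions confined to non-overlapping boxes can be run simultaneously.

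**Lemma 3.** Given two grid configurations of $n$ points in a box $Q$ and a priority step $\lambda\in B_n$, there is a safe motion from the first set to the second that is confined to $Q$, traces $\lambda$, and takes time $O(|Q|)$.

*Proof.* Write $\lambda=L_\prec(r,r')$. All motions below avoid the situation
$$
a\prec b,\qquad x_b<x_a,\qquad 0<y_b-y_a<1.\tag{2}
$$
Such motions and their reverses respect $\prec$, because a violation of Definition II.1 gives $y_b-y_a=\varepsilon(x_a-x_b)>0$. In each stage, the robots move linearly over a common time interval.

We first describe a *repacking* move. Suppose that some robots have the same ranks in two configurations, each with odd integer heights and separation at least 1. Move each robot vertically to the mean of its two heights, then horizontally to its final abscissa, and then vertically to its final height.

Let $a$ have lower rank than $b$. In each end configuration, either $y_b-y_a\ge2$, or $y_b=y_a$ and $x_b-x_a\ge1$. It follows that throughout all three stages,
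$$
y_b-y_a\ge1\qquad\text{or}\qquad\big(y_b\ge y_a\ \text{ and }\ x_b-x_a\ge1\big).
$$
Repacking is therefore safe and avoids (2), whatever the priorities.

We now move any labeled grid configuration to one that depends only on $Q$ and $\prec$. For a single tile there is nothing to do. Otherwise, translate so that $Q=[0,2X]\times[0,2Y]$. Call the first $\min\{n,XY/2\}$ robots in $\prec$ *low*, and call the rest *high*.

1. Halve all abscissae.
2. Raise the low robots by $1/2$ and lower the high robots by $1/2$. Translate the high robots to the right by $X$, and undo the vertical shifts.
3. If $X\ge Y$, repack the low robots onto tile centers of the left half of $Q$, and the high robots onto tile centers of the right half.
4. If $X<Y$, repack the low robots onto points $(x/2,y)$, where $(x,y)$ is a tile center of the lower half. Repack the high robots onto points $(X+x/2,y)$, where $(x,y)$ is a tile center of the upper half. Then move each robot horizontally to its point $(x,y)$.
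5. Recurse in the two halves simultaneously.

Stage 1 keeps separation at least 1. During the vertical shifts of stage 2, two robots either have abscissae at least 1 apart or have heights at least $2-1$ apart. During the translation, the heights of a low and a high robot differ by an odd integer. In both stages, $a\prec b$ implies $y_b-y_a\in2\mathbb Z+[-1,0]$, which excludes (2).

During the repacking, every high robot stays at least 1 to the right of every low robot. During the last move of stage 4, all height differences are even, and gaps within a row increase. During the recursion, the high robots stay to the right of the low robots, or at least 1 above them. So the whole motion is safe, is confined to $Q$, and avoids (2).

Halving the longer side multiplies the perimeter by at most $3/4$, so the total time is $O(|Q|)$. Finally, label the two given sets by $r$ and $r'$. Run the procedure from the first, and then run backwards the procedure for the second. ∎

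### B. Braid Controller: The Hilbert Formation

To execute steps of all ranges quickly, we need a formation in which every block of consecutive strands occupies a small box.

Let $m=2^J\ge8$ be the largest power of two with $2m\le\min\{h,\ell\}$. Stack squares of $m\times m$ tiles upward from the origin. Let their number be the least power of two that gives at least $N$ tiles. The resulting box $\mathcal B$ has height $2m$ if there is one square. Otherwise its height is less than $4N/m\le h$. Hence $\mathcal B\subseteq\mathcal R$.

For $0\le j\le J$, a *$j$-square* is a dyadically aligned square of $2^j\times2^j$ tiles in $\mathcal B$. Order the $J$-squares from bottom to top. Within each, order the tiles along the Hilbert curve from the bottom-left tile to the top-left tile. We use two properties of this order [20]: the tiles of each $j$-square are consecutive, and consecutive $j$-squares share a side. The formation $\mathcal F$ consists of the centers of the first $N$ tiles.

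The order along the curve differs from the order by rank. We need to account for the twisting between these two orders, and to show that it can be undone quickly.

Each $j$-square has an entry side and a different exit side. We let the first square be entered from below and the last be left from above. In each $j$-square, join the midpoints of these two sides. Use a segment if the sides are opposite. Otherwise, use a similar copy of one fixed smooth simple arc through the center, symmetric about a diagonal, and straight and perpendicular to the sides near its ends. These pieces form an arc $A_j$. The arc $A_0$ passes through $\mathcal F$ in order, and $A_J$ is vertical.

**Lemma 4.** For $1\le j\le J$, there is a smooth isotopy $\Phi^j$ that carries $A_{j-1}$ to $A_j$ and maps every $j$-square onto itself at all times. Up to similarity, its restrictions to the $j$-squares belong to one fixed finite list.

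*Proof.* The arc $A_{j-1}$ meets the boundary of a $j$-square at a quarter point of the entry side and at a quarter point of the exit side. Slide each such point to the midpoint of its side. To do so, use similar copies of one vector field that is parallel to the side, constant near the segment traveled, and supported in a thin neighborhood of that segment. This preserves the squares and makes the arc agree with $A_j$ near their boundaries.

Two smooth simple arcs across a disk that agree near the boundary are related by a smooth isotopy supported in the interior. Apply this in each square. Up to similarity, the picture is determined by the order of the four subsquares and by the two crossing points, so finitely many isotopies suffice. ∎

If a box $P$ is a union of $j$-squares, let $u_{P,j}$ be the motion of $\mathcal F\cap P$ under $\Phi^1,\dots,\Phi^j$ in turn. This motion need not be safe, but its braid can be traced safely. Below, a *loop* returns the robots to their initial positions as a set.

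**Lemma 5.** There is a safe loop at $\mathcal F\cap P$, confined to $P$, that traces $[u_{P,j}]$ in time $O(|P|)$.

*Proof.* Suppose that every $j$-square $Q$ has such a loop $g_Q$, of duration at most $t_j$. We may take $t_0=0$.

Inside $Q$, the motion $u_{Q,j}$ is homotopic to $g_Q$ followed by a straight motion $e_Q$ that preserves ranks within $Q$. Let $g$ and $e$ be the simultaneous runs of these motions over all $j$-squares $Q\subseteq P$. Then $[u_{P,j}]=[g][e]$.

The motion $e$ respects any order that lists the columns of squares from left to right. Indeed, for small $\varepsilon$, two robots in one square have the same strict order of $y+\varepsilon x$ at both ends, and hence throughout. Robots in different squares of one column have heights bounded apart. Robots in different columns keep their horizontal order.

Lemma 3 now gives the required loop for $P$, of duration $t_j+O(|P|)$. If $P$ is a $(j+1)$-square, then $\Phi^{j+1}$ adds $O(1)$ priority steps, by Lemmas 4 and 1(d). Applying Lemma 3 to each of them gives $t_{j+1}\le t_j+O(2^j)$. Thus $t_j=O(2^j)$, and the lemma follows. ∎

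Let $H(\sigma_i)$ be the loop that exchanges points $i$ and $i+1$ of $\mathcal F$ by a counterclockwise half twist along the subarc of $A_0$ between them. Put $u=u_{\mathcal B,J}$. Isotopies carry half twists to half twists, and $u$ carries $A_0$ to an upward vertical segment. Therefore $H$ extends to a homomorphism from $B_N$ to the homotopy classes of loops at $\mathcal F$, with
$$
[H(\beta)]=[u]\,\beta\,[u]^{-1}.\tag{3}
$$

**Lemma 6.** Let $P$ be a $j$-square, a union of two consecutive $j$-squares, or a box made of consecutive $J$-squares. Let $\lambda$ be a priority step on the block of strands whose indices are those of $\mathcal F\cap P$. Then $H(\lambda)$ can be performed safely by these robots, confined to $P$, in time $O(|P|)$.

*Proof.* In the third case, put $v=u_{P,J}$. In the other cases, let $v$ be $u_{P,j}$ followed by a smooth family of embeddings $P\to P$ that takes $A_j\cap P$ to an upward vertical segment. For example, first shrink $P$ and then straighten the arc. Only finitely many shapes occur up to translation and scaling, so this adds $O(1)$ priority steps by Lemma 1(d).

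By Lemmas 3 and 5, there are safe loops $g$ and $\gamma$, confined to $P$ and of duration $O(|P|)$, with $[g]=[v]$ and $[\gamma]=\lambda$. Here we consider only the robots in $P$.

The half twists that make up $H(\lambda)$ lie inside $P$. As in (3), their product traces $[v]\lambda[v]^{-1}$. So does $g\gamma g^{-1}$. The two loops are therefore homotopic inside $P$. ∎

**Theorem 1.** Every $\beta\in B_N$ satisfies $\tau(\beta)=O(W(\beta)+h+\ell)$.

*Proof.* Let $\lambda$ be a priority step of range $k\ge1$. We first perform $H(\lambda)$ in time $O(w(k))$. Apply Lemma 2 with $K=4^j$, the least power of four that is at least $k$. For each of the two factors, apply Lemma 6 to all blocks simultaneously.

If $j\le J$, each block corresponds to one or two consecutive $j$-squares, with perimeter $O(\sqrt k)$.

If $j>J$, each block corresponds to a stack of $K$ or $2K$ tiles, or to all of $\mathcal B$ if that is smaller. This stack is a box of perimeter $O(k/m)$. In this case $N>k>m^2$. Now $h<\ell$ would give $m^2\ge8m>2h\ge N$, so we must have $\ell\le h$. Hence $m>\ell/4$, and the perimeter is $O(k/\ell)$.

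Now let $\beta=\lambda_1\cdots\lambda_M$ be a factorization of weight $W(\beta)$. Move the initial column to $\mathcal F$, matching equal ranks, first horizontally and then vertically. This preserves ranks and takes time at most $h+\ell$. The horizontal stage is safe because $d\ge1$. In the vertical stage, distinct abscissae differ by at least 2, and gaps on a common vertical line interpolate between values that are at least 1.

Lemma 5 gives a safe loop $g$ with $[g]=[u]$ and duration $O(h)$. Perform
$$
g^{-1},\ H(\lambda_1),\ \dots,\ H(\lambda_M),\ g .
$$
Then move to the final column by reversing a transfer of the same kind. By (3), the motion traces $\beta$. ∎

This controller needs to know only the current step, as do those of [1]. The formation $\mathcal F$ takes the place of the braid points.

## IV. Limits on Execution

We now convert an arbitrary execution into a factorization of small weight. If robots are ranked along a hierarchy of square cells, local interactions have small range, except at cell boundaries. We therefore delay the robots so that none crosses a boundary. The boundaries jump periodically, and far enough that the delays cost only a constant factor.

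### A. Reparameterization Around Moving Fences

Fix an ordered list of $G\ge1$ *fences*, and put $q=2G$. Fence $f$ is horizontal or vertical, and has an integer period $\mu_f\ge1$. In round $s=0,1,\dots$, it consists of the lines on which $y$, respectively $x$, is congruent to
$$
q\mu_f\lfloor s/\mu_f\rfloor\pmod{q^2\mu_f}.
$$
It thus cuts the plane into strips of width $q^2\mu_f$, and jumps by $q\mu_f$ every $\mu_f$ rounds. Let $Z_s$ be the union of the fences in round $s$.

**Lemma 7.** An execution of duration $T$ is homotopic to a motion consisting of $S=\lceil16T\rceil+2\sum_f\mu_f$ rounds, with these properties.

(i) Each robot stays on its original path, and the robots stay at least $2/3$ apart.

(ii) During a round, each robot stays within $1/4$ of its position at the start of the round.

(iii) A robot that touches $Z_s$ during round $s$ is at rest throughout that round.

*Proof.* Let the robots rest after time $T$. For a $\frac12$-Lipschitz function $\phi:\mathbb R^2\to[0,\infty)$, the contraction principle gives a unique solution $t_a$ of
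$$
t=\phi(p_a(t)).\tag{4}
$$
Put $p_a^\phi=p_a(t_a)$. For $a\ne b$,
$$
1\le\|p_a(t_a)-p_b(t_a)\|\le\|p^\phi_a-p^\phi_b\|+|t_a-t_b|\le\tfrac32\|p^\phi_a-p^\phi_b\|.
$$
Equation (4) also gives $\|p_a^\phi-p_a^\psi\|\le2\|\phi-\psi\|_\infty$. Hence every path of such functions defines a motion satisfying (i).

Set $\phi_0=0$ and
$$
\phi_{s+1}(z)=\min\Big\{\phi_s(z)+\tfrac18,\ \min_{z'\in Z_s}\big(\phi_s(z')+\tfrac12\|z-z'\|\big)\Big\}.
$$
By induction these functions are $\frac12$-Lipschitz. They satisfy $\phi_s\le\phi_{s+1}\le\phi_s+\frac18$, and $\phi_{s+1}=\phi_s$ on $Z_s$.

In round $s$, interpolate linearly from $\phi_s$ to $\phi_{s+1}$. This gives (ii). If a robot is at $z\in Z_s$ at some moment of the round, then $t=\phi_s(z)$ solves (4) throughout the round. This gives (iii).

It remains to show that $\phi_S\ge T$. Unwinding the recursion at a point $z$ gives rounds $s_1<\dots<s_\nu<S$ and points $z_i\in Z_{s_i}$ such that
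$$
\phi_S(z)=\frac{S-\nu}8+\frac\Lambda2 ,
$$
where $\Lambda$ is the length of the polygonal path $z_1,\dots,z_\nu,z$.

Assign each $z_i$ to a fence that contains it in round $s_i$. For fence $f$, group its points by the value of $\lfloor s_i/\mu_f\rfloor$. Each group has at most $\mu_f$ points. Consider two successive groups.

- If their values are congruent modulo $q$, they differ by at least $q$. This happens at most $S/(q\mu_f)$ times.
- Otherwise, the two groups are at least $q\mu_f$ apart in the plane. This happens at most $\Lambda/(q\mu_f)$ times.

So fence $f$ receives at most $\mu_f+(S+\Lambda)/q$ points. Summing over the fences gives $\nu\le\sum_f\mu_f+(S+\Lambda)/2$, and therefore
$$
\phi_S(z)\ge\frac S{16}-\frac18\sum_f\mu_f\ge T.
$$

Interpolating further, from $\phi_S$ to the constant $T$, moves no robot. The admissible functions form a convex set, so the whole path is homotopic to the path of constants from $0$ to $T$. That path gives the original execution. ∎

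Take the strips to be half-open, and number them upward or rightward. The *address* of a robot in round $s$ is the list of the strips that contain it, one for each fence. By (iii), it is constant during the round.

**Lemma 8.** The executed braid is a product $\kappa_0\rho_0\kappa_1\rho_1\cdots\rho_{S-1}\kappa_S$ of priority steps, with these properties.

(a) Two robots that cross in $\rho_s$ have the same address in round $s$, and their heights at the start of that round differ by at most $1/2$.

(b) Let $0<s<S$, and suppose that the first $i$ fences do not jump between rounds $s-1$ and $s$. Then two robots that cross in $\kappa_s$ share a strip of each of these fences. If no fence jumps, $\kappa_s$ is trivial.

(c) If the first fence is horizontal, every factor has range at most $2(2T+q^2\mu_1)/d$.

*Proof.* In round $s$, number the occupied addresses in lexicographic order. Raise the robots with the $i$th address by $(h+1)i$, and let $o_s$ be the resulting vector of vertical offsets. Put $o_{-1}=o_S=0$.

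If two robots have the same abscissa, the address of the upper one is at least as large in every coordinate. Its offset is therefore at least as large. Consequently, adding a nonnegative multiple of $o_s$ during round $s$ creates no collision. Nor does adding a nonnegative combination of $o_{s-1}$ and $o_s$ between the rounds.

The motion is thus homotopic to one that alternates between raised rounds and vertical changes of offset. Let $\rho_s$ be the braid of the raised round $s$, and let $\kappa_s$ be the braid of the change from $o_{s-1}$ to $o_s$.

Each $\kappa_s$ is a priority step by Lemma 1(b). In a raised round, distances are at least $2/3$ and relative displacements are at most $1/2$. So each $\rho_s$ is a priority step by Lemma 1(c).

The raised robots are ranked first by address and then by their unraised ranks. This gives (a) and (b). For (c), suppose that two initial heights differ by more than $2T+q^2\mu_1$. Each robot stays within $T$ of its start, so these two always lie in different strips of the first fence, in the same order. They never cross. ∎

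### B. A Lower Bound for Every Braid

We use the packing fact that a rectangle with sides $X,Y\ge1$ holds $O(XY)$ points that are $2/3$ apart.

**Theorem 2.** Every $\beta\in B_N$ satisfies $W(\beta)=O(\tau(\beta)\log^3N)$.

*Proof.* Take an execution of duration $T$, and put $I=\lceil\log_2\min\{T,N\}\rceil\ge1$. For $j=I,I-1,\dots,0$, in this order, use one horizontal and then one vertical fence of period $2^j$. Then $q=4(I+1)$ and $2^I\le S=O(T)$.

A square of side $X\ge1$ holds $O(X\min\{X,\ell\})$ robots. So if all crossings of a step occur within the squares of a grid of side $X$, the step has weight $O(X)$. We now add up the weights in Lemma 8.

By (a), each $\rho_s$ has weight $O(q^2)$. These steps contribute $O(q^2S)$.

Suppose that $0<s<S$ and that the largest power of two dividing $s$ is $2^j$, with $j<I$. The fences of period at least $2^{j+1}$ do not jump, and they come first in the list. By (b), $\kappa_s$ has weight $O(q^22^j)$. There are at most $S/2^j$ such values of $s$. Summing over $j$ gives $O(Iq^2S)$.

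At most $2+S/2^I$ steps $\kappa_s$ remain. Each has range $O(q^22^I)$: this is immediate if $2^I\ge N$, and it follows from (c) if $2^I\ge T$. Since $w(k)\le2k$, they contribute $O(q^2S)$.

The total weight is $O(Iq^2S)=O(T\log^3N)$. ∎

Theorems 1 and 2 prove (1). The next example shows that one logarithm is necessary. It makes groups of many different sizes twist at the same time.

**Theorem 3.** If $N\ge64$ and $\ell\ge\sqrt N$, there are braids of arbitrarily large weighted length with $W(\beta)=\Omega(\tau(\beta)\log N)$.

*Proof.* Form disjoint groups of adjacent strands, of sizes $n_j=4^{j+2}$ for $j=1,\dots,I$. Take $I$ as large as possible, so that $I=\Theta(\log N)$. Let $t\ge h+\ell$ be a multiple of $2^{I+2}$. Let $\beta$ apply $t/\sqrt{n_j}$ half twists to group $j$, for each $j$.

Since $w(n_j-1)\le2\sqrt{n_j}$, Theorem 1 lets each group execute its part in time $O(t)$, within its own horizontal band. The other robots move straight across. Hence $\tau(\beta)=O(t)$.

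Now factor $\beta$ into priority steps of ranges $k_i$. A robot of group $j$ has at least $t\sqrt{n_j}/2$ crossings with its own group, by invariance of signed crossing numbers. In step $i$ it crosses at most $4k_i$ robots, once each, because two robots that cross start fewer than $2k_i$ ranks apart. Therefore
$$
\sum_i\min\{4k_i,n_j\}\ge t\sqrt{n_j}/2 .
$$
Divide by $\sqrt{n_j}$ and sum over $j$. The two resulting geometric series give
$$
\frac{tI}2\le\sum_i\sum_j\min\Big\{\frac{4k_i}{\sqrt{n_j}},\sqrt{n_j}\Big\}\le8\sum_i\sqrt{k_i}.
$$
Thus $W(\beta)\ge tI/16$. ∎

### C. Mixing Limits

We first ask how many pairwise steps can be compressed into time $T$ for the most favorable input.

**Theorem 4.** Every braid with $\tau(\beta)\le T$ satisfies
$$
D(\beta)=O\Big(T\min\big\{\ell,\ \sqrt N,\ \sqrt{T/d}\big\}\Big).\tag{5}
$$
There is an absolute constant $C_0$ such that some braid attains this order whenever $T\ge C_0(\ell+d)$.

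*Proof.* For the upper bound it suffices to consider an execution of duration $T$. Cut it into $\lceil4T\rceil$ intervals of length at most $1/4$. Each traces a priority step, by Lemma 1(c). Robots that cross in an interval start it within height $1/2$ of each other, so the range is $O(\ell)$. Lemma 2 gives $D(\beta)=O(T\ell)$.

If $T<d$, no two robots can become level and then separate again by height $d$, so the braid is trivial. Otherwise, put $n=\min\{N,T/d\}\ge1$. Apply Lemma 8 with a horizontal fence of period $\lceil T\rceil$, followed by a vertical fence of period $\lceil\sqrt n\rceil$. Here $q=4$ and $S=O(T)$.

By (a), each $\rho_s$ has range $O(\sqrt n)$. By (b), only $O(T/\sqrt n)$ of the steps $\kappa_s$ are nontrivial. By (c) and the trivial bound $N$, each of these has range $O(n)$. Lemma 2 gives $D(\beta)=O(T\sqrt n)$, which proves (5).

For sharpness, let $C\ge1$ be the constant in Theorem 1. Put $\eta=1/(5C)$ and $C_0=1/\eta$, so that $\eta T\ge\ell+d$. Let $k\le N-1$ be the largest integer with $kd\le\eta T$. Then $kd\ge16$ and $k=\Omega(\min\{N,T/d\})$.

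Put $M=\lceil\eta T/w(k)\rceil$, so that $Mw(k)\le3\eta T$. By Theorem 1, the lowest $k+1$ robots can execute $\Delta_{k+1}^M$ in their band of height $kd$, in time at most $5C\eta T=T$. The other robots move straight across.

Each twisted strand has $Mk$ crossings of one sign, and a pairwise step supplies at most one. Therefore
$$
D(\Delta_{k+1}^M)\ge Mk\ge\tfrac12\eta T\min\{\sqrt k,\ell\},
$$
which has the order in (5). ∎

In particular, $\tau(\beta)=\Omega(D(\beta)^{2/3})$ for every team size. The exponent is attained for large $T$ when $d=1$, $N\ge T$ and $\ell=\sqrt T$.

We next ask for a guarantee over all inputs, as the mixing limit of [1] does. Let $M_k^\star(T)$ be the largest $M$ such that every product of $M$ priority steps of range at most $k$ has execution time at most $T$.

**Theorem 5.** There is an absolute constant $C_1$ such that, for $1\le k<N$ and $T\ge C_1(h+\ell)$,
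$$
M_k^\star(T)=\Theta\!\left(\frac{T}{\sqrt k+k/\ell}\right).
$$

*Proof.* The lower bound follows from Theorem 1. Rounding is harmless because $w(k)\le2h$.

For the upper bound, take an execution of $\Delta_{k+1}^M$ and delete the untwisted robots. The proof of (5) does not use the relation between $h$ and $N$, so it applies to the remaining $k+1$ robots. It gives $Mk=O(T\min\{\ell,\sqrt k\})$, that is, $M=O(T/w(k))$. ∎

Between two columns of braid points, $\Delta_{k+1}$ forces some robot to travel a distance $kd$. A controller that visits the columns is therefore limited to $T/(kd)$ such steps. For $\ell\ge\sqrt k$, the Hilbert formation improves this limit by a factor of order $d\sqrt k$, and no controller improves it by a larger order.

## V. Conclusion

Up to a factor $O(\log^3N)$ and an additive term $O(h+\ell)$, the time needed to execute a braid is a weighted word length in priority steps. Symbolic step-by-step control therefore loses little once the braid points are placed on a Hilbert curve and the input is factored well. The gains over collinear braid points, for the best and for the worst inputs, are given up to constants by Theorems 4 and 5.

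Several questions remain. The largest possible ratio $W/\tau$ has order between $\log N$ and $\log^3N$, and we have not determined it. We give no efficient algorithm for finding a factorization of nearly minimum weight. Finally, the lower bounds apply to any robots that obey the speed and separation limits, but the controller assumes that velocities can change instantaneously.
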